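# A Short Proof of Local Two-Step Superlinear Convergence of a Projected Structured DFP Scheme for Constrained Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local two-step Q-superlinear convergence of the exact penalty projected structured DFP method of Mahdavi-Amiri and Ansari. The setting is theirs: an identified active set, independent active gradients, Lipschitz Hessians and bases, a positive definite projected Hessian, and a starting point and matrix close to their exact values. The constant $\eta$ in the update test, which they leave to be chosen, is taken sufficiently small, and an example shows that such a restriction cannot be removed. Two lemmas and one induction show that the squares of the two-step error ratios have an arbitrarily small sum. This gives the linear and the superlinear convergence theorems at once.

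*MSC(2010):* Primary: 49M37; Secondary: 90C53.

*Keywords:* Constrained nonlinear least squares, exact penalty method, projected structured Hessian update, two-step superlinear convergence.

## 1. Introduction

Mahdavi-Amiri and Bartels [12] specialized the exact penalty method of Coleman and Conn [6] to least squares objectives, updating a projected Hessian only on iterations that pass a test due to Nocedal and Overton [13]. Mahdavi-Amiri and Ansari [11] combined this scheme with the structured updates of Dennis, Martínez and Tapia [7] and Engels and Martínez [9]. Their main result [11, Theorems 4.16 and 4.17] is the local two-step Q-linear and Q-superlinear convergence of the DFP version. Bidabadi and Mahdavi-Amiri [1, 2] later treated the BFGS and PSB updates and the convex Broyden family. For reduced Hessian BFGS methods with a line search, see Byrd and Nocedal [5]. One-step superlinear convergence fails in general for methods of this type [4].

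The proof in [11] has three stages. It derives a bounded deterioration inequality from Broyden, Dennis and Moré [3], deduces linear convergence, and then verifies a form of Powell's criterion [14]. It runs through twelve statements, and several of the arguments, including the two final ones, are referred to [13].

Here, under the assumptions of [11] and with a small constant $\eta$ in the update test, we prove directly that the errors $e_k$ satisfy
$$\|e_{k+1}\|\le r_k\|e_{k-1}\|,\qquad \sum_{k\ge1}r_k^2\le r^2,$$
for any prescribed $r\in(0,1)$ and sufficiently good starting data. The bound $r_k\le r$ keeps a single induction going, and $r_k\to0$ is the superlinear rate. Thus neither a preliminary linear convergence theorem nor a criterion for superlinear convergence is needed. The proof uses only Taylor's theorem and elementary linear algebra.

The statements in [11] do not restrict $\eta$, which is introduced there as a constant to be chosen. Its smallness is nevertheless needed to apply Lemmas 4.11 and 4.14 of that paper. We make the condition explicit and show that, without it, both theorems are false.

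The ingredients of our proof are classical. That DFP acts on the scaled Hessian error almost as an orthogonal projection goes back to [3] and to Dennis and Moré [8]. The closest treatment of this step that we know is that of Jin and Mokhtari [10, Lemmas 3.3 and 4.1], for unconstrained problems. They, and Rodomanov and Nesterov [15], obtained rates of the form $(C/k)^{k/2}$ in that setting. That an update may be skipped because the range space step is of second order is the idea behind the test in [13]. Our contribution is the reduction of the constrained, structured analysis to two inequalities that close under one induction.

Section 2 describes the problem and the local step, and Section 3 the update. Section 4 contains the whole proof, followed by an extension to bounded Broyden parameters. Section 5 examines the role of $\eta$, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_M=\|MXM\|_F$.

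## 2. Constrained Nonlinear Least Squares

Let $x^*\in\mathbf R^n$ be a local solution of
$$\min_x\ \phi(x)=\tfrac12F(x)^TF(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in M_1),\qquad c_j(x)\ge0\ \ (j\in M_2). \tag{2.1}$$
The columns of $G(x)$ are the gradients of the components of $F$, so that $\nabla\phi=GF$.

### 2.1. The Penalty Function Near a Solution

The method minimizes $\mu\phi+\sum_{M_1}|c_i|-\sum_{M_2}\min(0,c_j)$. As in [11, Section 4], we study its local phase. In this phase $\mu>0$ is fixed, the active set at $x^*$ has been identified, and every step is the Newton step (2.2) below.

Let $c(x)$ be the vector of active constraints, and let $A(x)$ have their gradients as columns. The smooth part of the penalty function and its gradient are
$$\psi=\mu\phi+p,\qquad g=\nabla\psi=\mu GF+\nabla p,$$
where $p$ is the signed sum of the constraints classified as violated. Since $x^*$ is feasible, $p=0$ near $x^*$. We keep $p$ so that the formulas match those of [11].

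### 2.2. The Step

Let $[\,Y(x)\ \ Z(x)\,]$ be an orthogonal matrix with $A=YR$, where $R$ is nonsingular. Thus $A^TZ=0$. The least squares multiplier estimate is $\lambda=(A^TA)^{-1}A^Tg$. A subscript $k$ denotes evaluation at $x^k$, and a subscript $*$ evaluation at $x^*$.

Given a symmetric approximation $H_k$ of the projected Hessian, the horizontal step, the vertical step and the next iterate are
$$
\begin{aligned}
h_k&=-Z_kH_k^{-1}Z_k^Tg_k, & v_k&=-A_k(A_k^TA_k)^{-1}c(x^k+h_k),\\
d_k&=h_k+v_k, & x^{k+1}&=x^k+d_k.
\end{aligned}\tag{2.2}
$$

## 3. The Projected Structured Update

The Gauss–Newton part $Q=Z^TGG^TZ$ of the projected Hessian is computed exactly, and only the remainder is approximated:
$$H_k=\mu Q_k+B_k,\qquad B_0=B_0^T.$$
From now on, when subscripts are omitted, a bar marks iteration $k+1$ and its absence marks iteration $k$. Set
$$s=\bar Z^Td,\qquad q=\bar Y^Td,\qquad H'=\mu\bar Q+B,$$
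$$y=\bar Z^T\big[\mu(\bar G-G)\bar F+\nabla\bar p-\nabla p+A\lambda\big],\qquad u=\mu\bar Qs+y. \tag{3.1}$$

Given positive thresholds $\eta_k$, the update is made if
$$\|q\|<\eta_k\|s\| \tag{3.2}$$
and $u^Ts>0$. In that case
$$\bar H=\Big(I-\frac{us^T}{u^Ts}\Big)H'\Big(I-\frac{su^T}{u^Ts}\Big)+\frac{uu^T}{u^Ts}. \tag{3.3}$$
Otherwise $\bar H=H'$. In both cases $\bar B=\bar H-\mu\bar Q$.

Formula (3.3) is the structured DFP rule [11, (3.6)] in product form. The thresholds used in [11, 13] are
$$\eta_k=\frac{\eta}{(k+1)^{1+\nu}},\qquad \eta,\nu>0, \tag{3.4}$$
with $\nu=0.01$ in [11].

## 4. Local Superlinear Convergence

**Assumptions 4.1.** On a ball centered at $x^*$:

**(A)** $F$, $c$ and $p$ are twice continuously differentiable, and the Hessians of $\psi$ and of the active constraints are Lipschitz continuous.

**(B)** $A$ has full column rank, and $Y$ and $Z$ are Lipschitz continuous.

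**(C)** $c(x^*)=0$ and $g_*=A_*\lambda^*$. With $L=\psi-c^T\lambda^*$ and $W=\nabla^2L(x^*)$, the matrix $H_*=Z_*^TWZ_*$ is positive definite.

Conditions (A) and (B) are part of [11, Assumptions 4.1 and 4.2], and they make $G$, $Q$ and $\lambda$ Lipschitz continuous near $x^*$. The equalities in (C) are the first order conditions. Positive definiteness is presupposed in [11], whose main theorem is stated in a norm built from $H_*^{-1/2}$.

**Notation 4.2.** Put
$$e_k=x^k-x^*,\qquad \gamma_k=\|e_k\|+\eta_k,\qquad S_*=H_*-\mu Q_*,$$
$$M=H_*^{-1/2},\qquad E_k=MH_kM-I.$$
The matrix $S_*$ is the $S_z^*$ of [11].

Fix $N\ge2$. We call iteration $k$ *regular* if $MH_kM$ and its inverse have norm at most $N$ and $\gamma_k\le\kappa$. Here $\kappa\in(0,1]$ is a constant small enough for the next two proofs. Both $\kappa$ and the constants in $O(\cdot)$ depend only on the problem, $\mu$ and $N$. In particular, they do not depend on $k$ or on the thresholds.

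The first lemma does not involve the update formula.

**Lemma 4.3.** *Suppose that Assumptions 4.1 hold. At a regular iteration,*

(i) $d=O(\|e\|)$, $\ c(\bar x)=O(\|e\|^2)$, *and* $q=O(\|c(x)\|+\|e\|^2)$;

(ii) $u-H_*s=O(\|q\|+\|e\|\,\|s\|)$;

(iii) $\bar e=O\big(\|(H-H_*)s\|+\|q\|+\|e\|^2\big)$.

*Proof.* Since $Z^TA=0$ and $\nabla L(x^*)=0$,
$$Z^Tg=Z^T\nabla L(x)=Z_*^TWe+O(\|e\|^2). \tag{4.1}$$

(i) By (4.1), $h=O(\|e\|)$. Since $A^Th=0$,
$$A^Td=-c(x+h)=-c(x)+O(\|e\|^2).$$
In particular $v$, $d$ and $\bar e$ are $O(\|e\|)$, so for small $\kappa$ all the points involved lie in the ball of Assumptions 4.1. Taylor's theorem gives $c(\bar x)=c(x)+A^Td+O(\|d\|^2)=O(\|e\|^2)$. The bound on $q$ follows from $\bar R^Tq=\bar A^Td=A^Td+O(\|d\|^2)$.

(ii) Let $\theta=\|q\|+\|e\|\,\|s\|$. From $d=\bar Zs+\bar Yq$ we get $\|e\|\,\|d\|\le\theta$ and $d=Z_*s+O(\theta)$. Hence
$$Z_*^TWd=H_*s+O(\theta). \tag{4.2}$$
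Using $g=\mu GF+\nabla p$ and $\bar Z^T\bar A=0$, we rewrite (3.1) as
$$y=\bar Z^T\big[\bar g-g-(\bar A-A)\lambda\big]-\mu\bar Z^TG(\bar F-F).$$
Since $\lambda=\lambda^*+O(\|e\|)$, the bracket equals $\nabla L(\bar x)-\nabla L(x)+O(\theta)=Wd+O(\theta)$. Also,
$$\bar Z^TG(\bar F-F)=\bar Z^T\bar G\bar G^Td+O(\|d\|^2)=\bar Qs+O(\theta).$$
Thus $u=Z_*^TWd+O(\theta)$, and (4.2) gives (ii).

(iii) By (2.2), $Z^Tg=-HZ^Td=-Hs+O(\|e\|^2)$. So (4.1) gives $Z_*^TWe=-Hs+O(\|e\|^2)$. Adding (4.2), we obtain
$$Z_*^TW\bar e=(H_*-H)s+O(\|q\|+\|e\|^2).$$
By (i), $A_*^T\bar e=c(\bar x)+O(\|\bar e\|^2)=O(\|e\|^2)$. Finally, the linear map $\xi\mapsto(Z_*^TW\xi,\ A_*^T\xi)$ is injective, since a vector in its kernel has the form $Z_*a$ with $H_*a=0$. The last two estimates therefore bound $\bar e$. □

The next lemma shows that one number $\omega_k$ controls both the decrease of the matrix error and the two-step error ratio.

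**Lemma 4.4.** *Suppose that Assumptions 4.1 hold. There is $C\ge1$, depending only on the problem, $\mu$ and $N$, such that at each regular iteration $k$ we have $\|e_{k+1}\|\le C\|e_k\|$ and, for some $\omega_k\ge0$,*
$$\|E_{k+1}\|_F^2+\omega_k^2\le\|E_k\|_F^2+C\gamma_k. \tag{4.3}$$
*If iteration $k-1$ is also regular, then*
$$\|e_{k+1}\|\le r_k\|e_{k-1}\|,\qquad r_k=C\Big(\omega_k+\frac{\|e_{k-1}\|}{\eta_k}\Big). \tag{4.4}$$

*Proof.* The first claim follows from Lemma 4.3(i). Since $Q$ is Lipschitz continuous, we also have $MH'M=I+E+O(\|e\|)$.

Suppose that (3.2) fails. Then $\bar H=H'$, so (4.3) holds with $\omega_k=0$. Moreover, $\|s\|\le\|q\|/\eta_k$.

Suppose that (3.2) holds. Then $s\ne0$, and we put
$$z=\frac{M^{-1}s}{\|M^{-1}s\|},\qquad w=\frac{Mu}{\|M^{-1}s\|},\qquad \Pi=I-zz^T,\qquad \omega_k=\|Ez\|.$$
Lemma 4.3(ii) and (3.2) give $w=z+O(\gamma_k)$. For small $\kappa$ we have $w^Tz\ge\frac12$, so $u^Ts>0$ and the update is made. It reads
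$$I+\bar E=\Big(I-\frac{wz^T}{w^Tz}\Big)MH'M\Big(I-\frac{zw^T}{w^Tz}\Big)+\frac{ww^T}{w^Tz}.$$
Replacing $w$ by $z$ and $MH'M$ by $I+E$ changes the right side by $O(\gamma_k)$ and turns it into $\Pi(I+E)\Pi+zz^T=I+\Pi E\Pi$. Hence
$$\bar E=\Pi E\Pi+O(\gamma_k). \tag{4.5}$$
Since $\Pi$ is an orthogonal projector, $\|\Pi E\Pi\|_F^2\le\|E\Pi\|_F^2=\|E\|_F^2-\omega_k^2$. As $E$ is bounded, (4.3) follows. Moreover, $(H-H_*)s=M^{-1}EM^{-1}s=O(\omega_k\|s\|)$.

In both cases, then, $(H-H_*)s=O(\omega_k\|e\|+\|q\|/\eta_k)$. Since $\eta_k\le1$, Lemma 4.3(iii) gives
$$e_{k+1}=O\Big(\omega_k\|e_k\|+\frac{\|q_k\|+\|e_k\|^2}{\eta_k}\Big).$$
Lemma 4.3(i), applied at $k-1$ and at $k$, gives $e_k=O(\|e_{k-1}\|)$ and $q_k=O(\|e_{k-1}\|^2)$. This proves (4.4). □

We can now prove the main result.

**Theorem 4.5.** *Suppose that Assumptions 4.1 hold, and let $r\in(0,1)$. There is $\delta>0$ with the following property. For all positive thresholds satisfying*
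$$\sum_{k\ge0}\eta_k\le\delta,\qquad \Gamma:=\sum_{k\ge1}4^{-k}\eta_k^{-2}<\infty, \tag{4.6}$$
*there is $\epsilon>0$ such that, if $\|e_0\|\le\epsilon$ and $\|B_0-S_*\|_M\le\delta$, then the iteration is well defined, every $H_k$ is positive definite, and there are numbers $r_k\ge0$ with*
$$\|e_{k+1}\|\le r_k\|e_{k-1}\|\quad(k\ge1),\qquad \sum_{k\ge1}r_k^2\le r^2. \tag{4.7}$$
*In particular, $\|e_{k+1}\|\le r\|e_{k-1}\|$ for all $k\ge1$, and $x^k\to x^*$ two-step Q-superlinearly. The thresholds (3.4) satisfy (4.6) whenever $\eta\le\delta\nu/(1+\nu)$.*

*Proof.* We may assume that $r\le\frac14$. Take $N=2$. Since $E_0=M(B_0-S_*)M+\mu M(Q_0-Q_*)M$, we can enlarge $C$ so that $\|E_0\|_F\le\delta+C\epsilon$. Put
$$\Delta=(\delta+C\epsilon)^2+C(4C\epsilon+\delta).$$
Choose first $\delta$, independently of $\Gamma$, and then $\epsilon$, so that
$$2C\epsilon+\delta\le\kappa,\qquad 2C^2(\Delta+16C^2\Gamma\epsilon^2)\le r^2.$$
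Note that $\Delta\le r^2$. We show by induction that
$$\|e_k\|\le2^{1-k}C\epsilon,\qquad \|E_k\|_F^2\le\Delta. \tag{4.8}$$

This is true for $k=0$. Suppose that it holds for the indices $0,\dots,k$. These iterations are then regular and have positive definite matrices $H_j$, because $\|E_j\|\le\frac14$ and $\gamma_j\le\kappa$. Summing (4.3) gives
$$\|E_{k+1}\|_F^2+\sum_{j=0}^k\omega_j^2\le\|E_0\|_F^2+C\sum_{j=0}^k(\|e_j\|+\eta_j)\le\Delta.$$
This is the second bound in (4.8) for $k+1$. It also gives
$$\sum_{j=1}^kr_j^2\le2C^2\sum_{j=1}^k\Big(\omega_j^2+\frac{\|e_{j-1}\|^2}{\eta_j^2}\Big)\le2C^2(\Delta+16C^2\Gamma\epsilon^2)\le r^2. \tag{4.9}$$
If $k\ge1$, then $r_k\le\frac14$, and (4.4) yields $\|e_{k+1}\|\le\frac14\|e_{k-1}\|\le2^{-k}C\epsilon$. If $k=0$, the same bound follows from $\|e_1\|\le C\|e_0\|$. The induction is complete, and (4.4) and (4.9) give (4.7).

For the thresholds (3.4), $\Gamma$ is finite and $\sum_k\eta_k\le\eta(1+1/\nu)$. □

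This proves Theorems 4.16 and 4.17 of [11], with the choice of $\eta$ made explicit. Since the $H_k$ remain uniformly positive definite, the modified Cholesky safeguard of [11] is not needed in the local phase. Applying the arithmetic-geometric mean inequality to (4.7) also gives the rate
$$\|e_{k+2j}\|\le\big(r/\sqrt j\,\big)^j\,\|e_k\|,\qquad k\ge0,\ j\ge1.$$

The same proof covers the BFGS update, which is the one used in the computations of [11]. For the convex Broyden family, two-step superlinear convergence is due to Bidabadi and Mahdavi-Amiri [2]. Bounded Broyden parameters were treated in the unconstrained case by Stachurski [16].

**Corollary 4.6.** *Theorem 4.5 remains true if we subtract from the right side of (3.3) the matrix*
$$\tau_k\,(s^TH's)\,bb^T,\qquad b=\frac{u}{u^Ts}-\frac{H's}{s^TH's},$$
*where $|\tau_k|\le T$, and $\delta$ and $\epsilon$ may depend on $T$. The choice $\tau_k=1$ is the structured BFGS update.*

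*Proof.* Add to the definition of regularity the condition $\|E\|_F\le\kappa_1$, for a small constant $\kappa_1$. At an update, $K=MH'M$ satisfies $Kz=z+O(\omega_k+\gamma_k)$, and $\omega_k\le\kappa_1$. Therefore
$$(s^TH's)\,Mbb^TM=(z^TKz)\,\hat b\hat b^T,\qquad \hat b=\frac{w}{w^Tz}-\frac{Kz}{z^TKz}=O(\omega_k+\gamma_k).$$
So (4.5) becomes $\bar E=\Pi E\Pi+O(\omega_k^2+\gamma_k)$, and
$$\|\bar E\|_F^2\le\|E\|_F^2-\omega_k^2+O(\kappa_1\omega_k^2+\gamma_k).$$
For small $\kappa_1$, Lemma 4.4 thus holds with $\omega_k/\sqrt2$ in place of $\omega_k$ and a larger $C$. Now repeat the proof of Theorem 4.5 with $r\le\min(\frac14,\kappa_1)$, so that (4.8) maintains the added condition. □

## 5. The Role of the Update Threshold

In this section the update is (3.3) and the thresholds are (3.4). We first show that no value of $\eta$ works for all problems.

**Proposition 5.1.** *For every $\eta>0$ there is a problem satisfying Assumptions 4.1 for which, with $B_0=S_*$ and suitable $x^0$ arbitrarily close to $x^*$, the iterates do not converge to $x^*$.*

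*Proof.* Let $\rho=\eta/2$. Choose a smooth function $f$ with $f(\xi)=\xi$ near $0$, $f(\rho)=0$ and $f'(\rho)=1$. Take $n=2$, $\mu=1$, the single constraint $c(x)=x_2=0$, and
$$F(x)=\big(f(x_1),\ 1+x_1x_2/\eta\big)^T.$$
Let $Z=(1,0)^T$ and $Y=(0,1)^T$. Then $x^*=0$ is a solution, with $\lambda^*=0$, $H_*=1$ and $S_*=0$.

For small $a>0$, put $\beta=a/(1+a^2)$ and $\sigma=a(1+\beta/\rho)$. Start from $B_0=0$ and $x^0=(-\beta-\sigma,\ \eta a)^T$, which tends to $x^*$ as $a\to0$. Then $H_0=1+a^2$ and $Z^Tg_0=(1+a^2)x^0_1+a$, so
$$x^1=(-\beta,0)^T,\qquad s_0=\sigma,\qquad q_0=-\eta a,\qquad y_0=-a,\qquad u_0=\sigma-a>0.$$
Since $\sigma>a$, the test (3.2) is passed, and $H_1=u_0/s_0=\beta/(\beta+\rho)$. As $Z^Tg_1=-\beta$, we get $x^2=(\rho,0)^T$. At this point $c=0$, $Z^Tg=0$ and $H_2=1$, so $x^k=x^2\ne x^*$ for all $k\ge2$. □

In this example the projected gradients tend to zero with $a$, and the multiplier estimates lie in $(-1,1)$. So the full step selection strategy of [11] also takes these Newton steps.

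The size of $\eta$ matters only in the early iterations. Indeed, (4.6) holds for any $\eta$ if the counter in (3.4) starts from a sufficiently large value. Moreover, a stable and linearly convergent run is superlinearly convergent for every $\eta$.

**Corollary 5.2.** *Suppose that Assumptions 4.1 hold, and let $\eta>0$ and the symmetric matrix $B_0$ be arbitrary. If $H_k$ and $H_k^{-1}$ are bounded and $x^k\to x^*$ R-linearly, then $x^k\to x^*$ two-step Q-superlinearly.*

*Proof.* For a suitable $N$, all sufficiently late iterations are regular, and $\sum_k\gamma_k<\infty$. Summing (4.3) gives $\omega_k\to0$. Also $\|e_{k-1}\|/\eta_k\to0$, since the numerator decays geometrically and the denominator polynomially. Hence $r_k\to0$ in (4.4). □

## 6. Conclusions

The local convergence theory of the projected structured DFP method follows from the two inequalities (4.3) and (4.4). Under Assumptions 4.1, with good starting data and a small constant $\eta$, one induction shows that the two-step error ratios are square summable. This yields both theorems of Mahdavi-Amiri and Ansari together with an explicit rate, and the argument extends to structured Broyden updates with bounded parameters. The restriction on $\eta$ cannot be dropped from the local convergence statement.
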